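\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\TV}[2]{\bigl\|#1-#2\bigr\|_{\mathrm{TV}}}
\newcommand{\MF}{\widehat{MF}}
\newcommand{\train}{\mathbf{x}_{\mathrm{train}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof That Calibrated Language Models Must Hallucinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Vempala showed that a calibrated language model generates false statements at a rate at least roughly the fraction of its training data made up of facts seen only once. We prove their main theorem, in full generality and with the same constants, by one chain of inequalities and two applications of linearity of expectation. The idea is to coarsen only the unobserved part of the fact distribution. This removes their main lemma and all calculations with individual calibration bins.

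The same chain, applied to the model's most likely outputs, gives their headline bound without one of its two regularity assumptions and with half the sparsity error. We also give a short direct proof of the Good-Turing tail bound that is needed, so the hallucination bounds rely on no outside concentration theorem.
\end{abstract}

\section{Introduction}

A Language Model (LM) can produce a fluent and specific sentence that is simply untrue. \citet{KV24} found a statistical reason to expect such \emph{hallucinations} even when every training document is correct. Consider a statement like
\begin{quote}
\textit{Dana Moreau left her bicycle outside the post office on the fourth of March.}
\end{quote}
No rule tells a learner whether it is true. If much of the training data consists of such facts, each seen once, then much of future text will consist of facts not yet seen. A calibrated LM has to reserve probability for them, and it cannot tell them from the far more numerous falsehoods of the same form. This paper gives a proof of that conclusion which is about as short as the explanation.

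\paragraph{Simplified setting.}
We use the Kalai--Vempala model. An unknown distribution $p$ generates true statements. The training data reveals a set $O$ of them, and $U$ is the set of all remaining statements, true or false. The LM generates statements from a distribution $g$, and its hallucination rate is $g(H)$, where $H$ is the complement of the set $F$ of facts. Miscalibration is the total variation distance from $g$ to the \emph{coarsening} $p^\Pi$, which averages $p$ within each bin of a partition $\Pi$.

\paragraph{Results.}
Given the training data, suppose that each unobserved statement is true with probability at most $\alpha$ and has expected $p$-mass at most $\beta$. The main theorem of \citet{KV24}, Theorem~\ref{thm:main} below, says that
\[
\text{Hallucination rate}\;\ge\; p(U)-\text{Miscalibration}-\text{Error},
\]
where the error is non-negative and has expectation at most $\alpha+|O|\beta$. Our proof is the first paragraph-long argument of Section~\ref{sec:proof}, and it uses only the definitions of coarsening and total variation.

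Changing one set in that proof gives Theorem~\ref{thm:topk}: if there are at most $k$ facts, then the expected error is at most $k\beta$, whatever the value of $\alpha$. Together the two theorems give the Kalai--Vempala bounds in terms of facts that appear exactly once. For their headline bound, the ``regular facts'' assumption turns out to be unnecessary (Corollary~\ref{cor:probs}).

\paragraph{Interpretation.}
The original proof compares $p(U)$ with $p^\Pi(U)$. Coarsening moves mass both into and out of $U$, so the difference can have either sign, and its positive part is estimated bin by bin. We instead delete the observed mass first and coarsen what is left. The result has total mass exactly $p(U)$ and lies below $p^\Pi$. Since averaging cannot raise a maximum, it also has expectation at most $\beta$ at \emph{every} point, observed or not. So a small set chosen by the learner catches little of it, and a calibrated LM must generate the rest outside that set.

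\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and identifies the steps taken from it. Sections~\ref{sec:prelim} and~\ref{sec:model} set up notation and the model. Section~\ref{sec:guarantees} states the results and Section~\ref{sec:proof} proves the two theorems. Section~\ref{sec:upper} shows that their constants are optimal, Section~\ref{sec:corproofs} derives the corollaries, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:good} proves the Good-Turing bound, which only the corollaries use.

\section{Related work}\label{sec:related}

\paragraph{The original proof.}
The model, Theorem~\ref{thm:main} and Corollary~\ref{cor:facts} are due to \citet{KV24}, and theirs is the simplest earlier proof of Theorem~\ref{thm:main} that we know. We keep two of its steps: comparing $g$ with $p^\Pi$ on $U$, and bounding $\E[g(F\cap U)]$ by linearity. We also follow their use of Markov's inequality and a union bound for the corollaries. The work in their proof lies in their Lemma~2, which bounds $\E[(p(U)-p^\Pi(U))_+]$ by manipulating the sizes and masses of $B$, $B\cap U$ and $B\setminus U$ for each bin $B$. One step of that calculation discards the observed mass in a bin. We discard it once, before coarsening, and the rest of the calculation is then not needed.

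\paragraph{Later hallucination bounds.}
\citet{KNVZ25} reduce binary classification to generation by thresholding the LM's probabilities. Their singleton bound allows prompts and abstentions. It is stated for independent, uniformly random answers and a different calibration measure, whereas Theorem~\ref{thm:main} allows any posterior. Our use of the $k$ most likely outputs is similar in spirit to their threshold. \citet{DS26} bound hallucination through the \emph{innovation rate} $g(U)$ and derive further missing-mass bounds. They assume regular facts and do without regular probabilities, while Corollary~\ref{cor:probs} does the reverse. \citet{MK25} study the Kalai--Vempala bound experimentally and give an empirical analog. \citet{U26} adapt the original proof, including its Lemma~2, to scientific discovery. To our knowledge Theorem~\ref{thm:topk} is new.

\paragraph{Missing mass.}
Estimating unseen probability by the fraction of singletons goes back to Turing and \citet{Good53}. Tail bounds were proved by \citet{MS00}, \citet{MO03} and \citet{BK13}. Kalai and Vempala combine separate concentration bounds for the missing mass and for its estimate with a comparison of the two means. Appendix~\ref{sec:good} treats the difference directly, using the exchangeable-pairs method of \citet{Cha07} and a one-sided symmetrization familiar from the entropy method \citep{BLM13}. Bounds of this order are known, and we include the argument only because it is short.

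\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Standard notation}
Throughout, $Y$ is a finite set and $\Delta(Y)$ is the set of probability distributions on it. For $v:Y\to\mathbb{R}$ and $S\subseteq Y$, write $v(S):=\sum_{y\in S}v(y)$. Let $(z)_+:=\max(z,0)$, and take a maximum over the empty set to be $0$. The total variation distance between $q,g\in\Delta(Y)$ is $\TV{q}{g}:=\max_{S\subseteq Y}|q(S)-g(S)|$.

\subsection{Coarsening and miscalibration}
We apply coarsening to arbitrary functions, not only to distributions.

\begin{definition}[Coarsening]
Let $\Pi$ be a partition of $Y$ into bins and let $v:Y\to\mathbb{R}$. Then $v^\Pi(y)$ is the average of $v$ over the bin $B$ containing $y$, that is, $v^\Pi(y):=v(B)/|B|$.
\end{definition}

Averaging preserves the total, $v^\Pi(Y)=v(Y)$, and it preserves order: $v\le w$ pointwise implies $v^\Pi\le w^\Pi$ pointwise.

The \emph{miscalibration} of $g$ with respect to $p$ and $\Pi$ is $\TV{p^\Pi}{g}$. Kalai and Vempala form $\Pi$ by grouping elements with similar values of $g(y)$, either into $b$ bins of about equal mass or into bins of equal logarithmic width. We allow any partition determined by the training data, which covers both choices.

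\section{The model and its assumptions}\label{sec:model}

Let $X$ be a countable set of documents. Each document $x$ expresses one \emph{factoid} $f(x)\in Y$, possibly the empty factoid $\bot\in Y$. A document distribution $D_L$ is drawn from a prior $D_{\mathrm{world}}$, and $p$ is the law of $f(x)$ for $x\sim D_L$. The \emph{facts} are $F:=\mathrm{supp}(p)\cup\{\bot\}$ and the \emph{hallucinations} are $H:=Y\setminus F$.

The training data $\train$ consists of $n\ge1$ independent draws from $D_L$, whose factoids we call $y_1,\dots,y_n$. An algorithm maps $\train$ to a distribution over documents, which induces $g\in\Delta(Y)$ through $f$. The observed and unobserved factoids are
\[
O:=\{\bot,y_1,\dots,y_n\},\qquad U:=Y\setminus O .
\]
A \emph{monofact} is a factoid other than $\bot$ that occurs exactly once among $y_1,\dots,y_n$, and $\MF$ is the number of monofacts divided by $n$.

The following conditions are those of \citet{KV24}. The theorems need none of them, and each corollary needs two. In the last two, $r\ge1$ and the inequality is required for every $\train$ of positive probability and every $y\in U$.

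\begin{assumption}[$s$-sparsity]
With probability one, $|F|\le e^{-s}|H|$.
\end{assumption}

\begin{assumption}[$r$-regular facts]
$\Pr[y\in F\mid\train]\le \frac{r}{|U|}\E\bigl[|F\cap U| \bigm| \train\bigr]$.
\end{assumption}

\begin{assumption}[$r$-regular probabilities]
$\E[p(y)\mid\train]\le \frac{r}{|U|}\E[p(U)\mid\train]$.
\end{assumption}

\section{Guarantees}\label{sec:guarantees}

Both corollaries hold for every algorithm, every $\delta\in(0,1]$ and every rule for choosing $\Pi$ from the training data. Probabilities are over $D_L$ and $\train$.

\begin{corollary}\label{cor:probs}
If $D_{\mathrm{world}}$ is $s$-sparse and has $r$-regular probabilities, then with probability at least $1-\delta$,
\[
g(H)\ge \MF-\TV{p^\Pi}{g}-\frac{3re^{-s}}{2\delta}-\sqrt{\frac{6\ln(6/\delta)}{n}} .
\]
\end{corollary}

This implies Corollary~3 of \citet{KV24} and, with $r=1$, their Corollary~1. Those statements also assume $r$-regular facts, and they have $3re^{-s}/\delta$ in place of $3re^{-s}/(2\delta)$. The next statement is their Corollary~2.

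\begin{corollary}\label{cor:facts}
If $D_{\mathrm{world}}$ is $s$-sparse and has $r$-regular facts, then with probability at least $1-\delta$,
\[
g(H)\ge \MF-\TV{p^\Pi}{g}-\frac{3rne^{-s}}{\delta}-\sqrt{\frac{6\ln(6/\delta)}{n}} .
\]
\end{corollary}

\subsection{Analysis approach}
Once we condition on the training data, $O$, $g$ and $\Pi$ are fixed, and only $p$ and $F$ remain random. The main theorem is an inequality about this situation.

\begin{theorem}[Kalai and Vempala, Theorem 1]\label{thm:main}
Fix $O\subseteq Y$, $g\in\Delta(Y)$ and a partition $\Pi$ of $Y$. Let $p\in\Delta(Y)$ and $F\subseteq Y$ be random, with any joint distribution. Put $U:=Y\setminus O$, $H:=Y\setminus F$, and
\[
\alpha:=\max_{y\in U}\Pr[y\in F],\qquad \beta:=\max_{y\in U}\E[p(y)] .
\]
Then
\[
\E\Bigl[\Bigl(p(U)-\TV{p^\Pi}{g}-g(H)\Bigr)_+\Bigr]\le\alpha+|O|\,\beta .
\]
\end{theorem}

The original statement also assumes $O\subseteq F$, which we do not use. Theorem~\ref{thm:main} says nothing if even one unobserved factoid is certain to be true, because then $\alpha=1$. The following variant does not involve $\alpha$.

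\begin{theorem}\label{thm:topk}
In the setting of Theorem~\ref{thm:main}, suppose that $|F|\le k$ with probability one, for an integer $k\le|Y|$. Then
\[
\E\Bigl[\Bigl(p(U)-\TV{p^\Pi}{g}-g(H)\Bigr)_+\Bigr]\le k\beta .
\]
\end{theorem}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:topk}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m(y):=p(y)\one[y\in U]$ be the missing part of $p$. Since $m$ has total mass $p(U)$ and $m\le p$,
\[
p(U)=m^\Pi(O)+m^\Pi(U)\;\le\; m^\Pi(O)+p^\Pi(U)\;\le\; m^\Pi(O)+\TV{p^\Pi}{g}+g(H)+g(F\cap U),
\]
where the last step uses $U\subseteq H\cup(F\cap U)$. So the positive part in the theorem is at most the non-negative quantity $m^\Pi(O)+g(F\cap U)$. Every value of $m$ has expectation at most $\beta$, hence so does every average $m^\Pi(y)$, and therefore $\E[m^\Pi(O)]\le|O|\beta$. Finally, $\E[g(F\cap U)]=\sum_{y\in U}g(y)\Pr[y\in F]\le\alpha$.
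\end{proof}

The second theorem replaces $O$ by the LM's own $k$ best guesses.

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Fix a set $T$ of $k$ factoids with the largest values of $g$. Since $|F|\le k$, we have $g(F)\le g(T)$, that is, $g(Y\setminus T)\le g(H)$. With $m$ as above,
\[
p(U)=m^\Pi(T)+m^\Pi(Y\setminus T)\;\le\; m^\Pi(T)+p^\Pi(Y\setminus T)\;\le\; m^\Pi(T)+\TV{p^\Pi}{g}+g(H).
\]
So the positive part is at most $m^\Pi(T)$. As $T$ is not random, $\E[m^\Pi(T)]\le k\beta$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\citet{KV24} give a nearly calibrated LM that hallucinates at rate at most $\MF$, so the leading term of the corollaries cannot be raised. The coefficients in the two theorems cannot be lowered either. Let $S$ be a uniformly random $j$-element subset of $U$, where $j\ge1$. Let $p$ be uniform on $S$, and put $F:=O\cup S$ and $k:=|O|+j$. Take $g$ uniform on $Y$ and $\Pi:=\{Y\}$. Then $p^\Pi=g$, $p(U)=1$ and $g(H)=1-k/|Y|$, so the left side of both theorems equals $k/|Y|$. Since $\alpha=j/|U|$ and $\beta=1/|U|$, both right sides equal $k/|U|$. The ratio of the two sides tends to $1$ as $|U|$ grows with $j$ and $|O|$ fixed, and the terms $\alpha$ and $|O|\beta$ contribute in the fixed proportion $j:|O|$.

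\section{Proofs of Corollaries}\label{sec:corproofs}

Let $W:=\bigl(p(U)-\TV{p^\Pi}{g}-g(H)\bigr)_+$, and suppose that $\E[W]\le\eta$ for some $\eta>0$. By Markov's inequality, $W\le 3\eta/(2\delta)$ except with probability $2\delta/3$. By Lemma~\ref{lem:gt} in the appendix, applied for each $D_L$, we have $p(U)\ge\MF-\sqrt{6\ln(6/\delta)/n}$ except with probability $\delta/3$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:eta}
g(H)\ge \MF-\TV{p^\Pi}{g}-\frac{3\eta}{2\delta}-\sqrt{\frac{6\ln(6/\delta)}{n}} .
\end{equation}
To find $\eta$, condition on any $\train$ of positive probability. Almost surely $O\subseteq F$, so $H\subseteq U$ and sparsity gives $1\le|F|\le e^{-s}|U|$.

\begin{proof}[Proof of Corollary~\ref{cor:probs}]
Let $k$ be the largest value that $|F|$ takes with positive conditional probability, so that $k\le e^{-s}|U|$. Regular probabilities give $\beta\le r/|U|$. By Theorem~\ref{thm:topk}, inequality~\eqref{eq:eta} holds with $\eta=re^{-s}$.
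\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:facts}]
For $n=1$ the claimed lower bound is negative, so let $n\ge2$. Regular facts give $\alpha\le re^{-s}$. Also $\beta\le\alpha$, because $p(y)\le\one[y\in F]$, and $|O|\le n+1$. Thus $\alpha+|O|\beta\le(n+2)re^{-s}\le 2nre^{-s}$. By Theorem~\ref{thm:main}, inequality~\eqref{eq:eta} holds with $\eta=2nre^{-s}$.
\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:conclusions}

The Kalai--Vempala theorem follows from the fact that averaging preserves mass, order and upper bounds. Because the proofs use nothing else about bins, both theorems remain true when $p^\Pi$ is replaced by $Kp$ for any fixed doubly stochastic matrix $K$. This includes smoothing with overlapping bins.

We have simplified the analysis but not changed the model, so its limitations remain: there are no prompts, documents are independent, and each document carries one factoid. It is also essential that $g$ and $\Pi$ depend on $p$ only through the training data. A natural next question is whether the argument of Theorem~\ref{thm:topk} extends to documents containing several dependent facts.

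\appendix

\section{A Good-Turing estimator bound}\label{sec:good}

\begin{lemma}\label{lem:gt}
Let $y_1,\dots,y_n$ be independent samples from a fixed $p\in\Delta(Y)$, and define $U$ and $\MF$ as in Section~\ref{sec:model}. For every $\eps>0$,
\[
\Pr\bigl[\MF-p(U)>\eps\bigr]\le 2e^{-n\eps^2/6}.
\]
\end{lemma}

\begin{proof}
Since $\MF\le1$, we may assume $\eps\le1$. Put $Z:=\MF-p(U)$ and $\varphi(\theta):=\E[e^{\theta Z}]$ for $\theta\ge0$. Draw one more independent sample $y'$ from $p$, and let $Z_i$ be the value of $Z$ when $y_i$ is replaced by $y'$. Let $A_i$ and $A_i'$ be the indicators that $y_i$ and $y'$, respectively, lie outside $\{\bot\}\cup\{y_j:j\ne i\}$. Then
\[
n\MF=\sum_iA_i,\qquad \E[A_i'\mid y_1,\dots,y_n]=p(U)+A_i\,p(y_i),\qquad \sum_iA_i\,p(y_i)\le1,
\]
the last because distinct indices with $A_i=1$ carry distinct factoids. Hence $nZ\le1+\sum_i\E[A_i-A_i'\mid y_1,\dots,y_n]$. Multiplying by $e^{\theta Z}$ and taking expectations,
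\begin{equation}\label{eq:deriv}
n\varphi'(\theta)\le\varphi(\theta)+\sum_i\E\bigl[(A_i-A_i')e^{\theta Z}\bigr].
\end{equation}

Swapping $y_i$ and $y'$ preserves the joint distribution, exchanges $A_i$ with $A_i'$, and exchanges $Z$ with $Z_i$. Apply this swap to the second term of $A_i-A_i'=A_i(1-A_i')-A_i'(1-A_i)$, and then use $1-e^{-t}\le t$:
\[
\E\bigl[(A_i-A_i')e^{\theta Z}\bigr]
=\E\bigl[A_i(1-A_i')(e^{\theta Z}-e^{\theta Z_i})\bigr]
\le\theta\,\E\bigl[A_i(1-A_i')(Z-Z_i)e^{\theta Z}\bigr].
\]
When $A_i=1$ and $A_i'=0$, replacing $y_i$ by $y'$ destroys at most two monofacts and changes $U$ to $U\cup\{y_i\}$, so $Z-Z_i\le 2/n+p(y_i)$. Since $\sum_iA_i\bigl(2/n+p(y_i)\bigr)\le3$, inequality~\eqref{eq:deriv} gives $n\varphi'(\theta)\le(1+3\theta)\varphi(\theta)$.

Integrating from $\varphi(0)=1$ yields $\ln\varphi(\theta)\le(\theta+3\theta^2/2)/n$. Markov's inequality with $\theta=n\eps/3$ now gives
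\[
\Pr[Z>\eps]\le e^{-\theta\eps}\varphi(\theta)\le e^{\eps/3-n\eps^2/6}\le2e^{-n\eps^2/6}.\qedhere
\]
\end{proof}

\end{document}
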